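# Sharp SINR Thresholds for Convexity and Tractability of Weighted Sum Rate Maximization in MISO Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted sum rate maximization over the beamformers and powers of a multiple-input single-output (MISO) network. Interference is treated as noise, and arbitrary nonnegatively weighted limits are placed on transmit and interference powers. Lai, Zheng, Lee and Tan convexified this problem for fixed beamformers under a quasi-invertibility condition. We allow the beamformers to vary, and use instead a threshold $\Gamma(\eta)$ on the signal-to-interference-plus-noise ratio (SINR), where $\eta$ bounds the interference-to-noise ratio (INR) at every receiver.

The threshold is $2\eta+2\sqrt{\eta(1+\eta)}$ for fixed beamformers, and also for joint design when $\eta\le1/3$. For joint design it is $(1+\eta)/(1-\eta)$ when $1/3<\eta<1$, and infinite when $\eta\ge1$. On the operating points with INR at most $\eta$ and SINR at least $\Gamma(\eta)$, the problem is convex after a change of variables, for all channels and any number of users. If an optimal solution is such a point, the single-constraint relaxation restricted to these points is tight, and for fixed rational $\eta$ the problem can be solved to any accuracy in polynomial time. With any smaller SINR bound, convexity and tightness can fail, and approximation within some constant factor is NP-hard. We also find the exact convexity threshold for the single-constraint network and its single-input multiple-output (SIMO) dual.

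**Index Terms:** Beamforming, cognitive radio network, convex relaxation, hidden convexity, NP-hardness, SIMO-MISO duality.

## I. Introduction

A cognitive radio network protects its receivers by limiting the interference that reaches them. Within these limits and the power budgets, one wants the beamformers and powers with the largest weighted sum rate. This problem is NP-hard, both for power control [2] and for MISO beamforming [3]. Global methods such as [4] have no polynomial time bound, and fast methods such as [5], [6] guarantee only stationary points.

Several tractable cases are known. For fixed beamformers, the SINR region is convex in logarithmic coordinates [7], but the rate is not concave in these coordinates. Changes of variables that work for all linear interference functions are studied in [8], and two-user rate regions in [9]. Quasi-invertibility of an interference matrix was used to convexify the rate region in [10], [11]. Lai, Zheng, Lee and Tan [1] merged all constraints into one. When the resulting matrix is quasi-invertible, they obtained a convex problem, a SIMO-MISO duality and tightness of the relaxation. More recently, Cavalcante, Piotrowski and Stanczak [12] gave inverse Z-matrix conditions for convexity in models with self-interference, and Kuroda and Cavalcante [13] gave a globally convergent algorithm under a convexity assumption.

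These matrix conditions concern a fixed interference matrix. They do not settle the joint design: Section VI exhibits a suboptimal design that meets the power and beamforming conditions of [1] and has a quasi-invertible matrix. Quasi-invertibility can also fail for every choice of the merged constraint in a large network with weak interference.

This paper determines exactly which bounds on SINR and INR guarantee convexity. The contributions are as follows.

- **Convexity of the joint design.** Where all INRs are at most $\eta$ and all SINRs are at least $\Gamma(\eta)$, every rate is concave in suitably transformed beamformers (Theorem 1). For fixed rational $\eta$, instances with an optimum there are solvable to any accuracy in polynomial time (Theorem 4).
- **Convex duality without quasi-invertibility.** The single-constraint MISO network and its SIMO dual have a convex rate region above an explicit, best possible SINR (Theorem 2). Above a second explicit SINR, the SIMO-MISO optimality conditions certify a global optimum over beamformers and powers (Theorem 3).
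- **A matching converse.** With any SINR bound below $\Gamma(\eta)$, convexity and tightness fail on some instances, and there is no polynomial-time approximation scheme unless P = NP (Theorem 5).

Our hypotheses and quasi-invertibility do not imply one another. The latter can hold at low SINR and with inactive users, which our optimality results do not cover.

Section II gives the model and Section III the convex reformulation. Section IV treats the dual network, and Section V the algorithm and the converse. Examples and conclusions follow in Sections VI and VII. Proofs are in the Appendix.

*Notation:* $(\cdot)^\dagger$ is the Hermitian transpose, $\rho(\cdot)$ the spectral radius, and $\mathbf 1$ the all-one vector. Vector and matrix inequalities are entrywise, while $\succeq$ is the semidefinite order. Logarithms are natural.

## II. MISO System Model and Optimization

### A. System Formulation

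There are $L$ links, each with $N_{\rm T}$ transmit antennas. Let $\mathbf h_{li}\in\mathbb C^{N_{\rm T}}$ be the channel from transmitter $i$ to receiver $l$, scaled to unit noise, with $\mathbf h_{ll}\ne\mathbf 0$. Transmitter $l$ uses a beamformer $\mathbf v_l$ of power $\|\mathbf v_l\|^2$. The signal power, INR, SINR and rate are

$$S_l=|\mathbf h_{ll}^\dagger\mathbf v_l|^2,\quad I_l=\sum_{i\ne l}|\mathbf h_{li}^\dagger\mathbf v_i|^2,\quad \gamma_l=\frac{S_l}{1+I_l},\quad r_l=\log(1+\gamma_l).\tag{1}$$

Power control with fixed beam directions is the case $N_{\rm T}=1$.

### B. Problem Formulation

A *power form* is a function $Q(\mathbf v)=\sum_l\mathbf v_l^\dagger\mathbf A_l\mathbf v_l$ with all $\mathbf A_l\succeq0$. Examples are nonnegatively weighted sums of user powers, antenna powers and received interference powers. Given weights $w_l>0$ and power forms $Q_k$ whose matrices satisfy $\sum_k\mathbf A_{kl}\succ0$ for each $l$, we consider

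$$\text{maximize }\ W(\mathbf v)=\sum_lw_lr_l\quad\text{subject to }\ Q_k(\mathbf v)\le1,\ \ k=1,\dots,K.\tag{2}$$

Its feasible set is denoted by $\mathcal F$.

Problem (2) contains the weighted power constraints of [1] for every $N_{\rm T}$. For fixed beamformers, it also contains the interference temperature constraints in the form [1, (12)]. When beamformers vary, we limit the received interference power itself. We do not treat the variant in [1] that divides it by a beam-dependent direct gain.

Following [1], a probability vector $\boldsymbol\theta$ defines the form $Q_\theta=\sum_k\theta_kQ_k$, with matrices $\mathbf A_{\theta l}$, and the relaxation

$$\text{maximize }\ W(\mathbf v)\quad\text{subject to }\ Q_\theta(\mathbf v)\le1.\tag{3}$$

For $N_{\rm T}=1$, let $G_{li}=|h_{li}|^2$, let $\mathbf F$ be the off-diagonal part of $\mathbf G$, and let $\mathbf a_\theta=(A_{\theta l})_l$. The quasi-invertibility hypothesis of [1] is $(\mathbf I+\mathbf B_\theta)^{-1}\mathbf B_\theta\ge0$, where $\mathbf B_\theta=\operatorname{diag}(1/G_{ll})(\mathbf F+\mathbf 1\mathbf a_\theta^\top)$.

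**Definition 1:** The *window* $\mathcal W(g,\eta)$ is the set of $\mathbf v$ with $\gamma_l\ge g$ and $I_l\le\eta$ for all $l$. The rate region of a set $\mathcal V$ above SINR $g$ is

$$\mathcal R_g(\mathcal V)=\{\mathbf r:\ \log(1+g)\mathbf 1\le\mathbf r\le\mathbf r(\mathbf v)\text{ for some }\mathbf v\in\mathcal V\}.$$

## III. Convex Reformulation for Multiple-Constrained Weighted Sum Rate Maximization

For $\eta>0$, define

$$\Gamma(\eta)=\begin{cases}2\eta+2\sqrt{\eta(1+\eta)},&N_{\rm T}=1\text{ or }\eta\le1/3\quad\text{(Case A)},\\[2pt] (1+\eta)/(1-\eta),&N_{\rm T}\ge2,\ 1/3<\eta<1\quad\text{(Case B)},\\[2pt] \infty,&N_{\rm T}\ge2,\ \eta\ge1.\end{cases}\tag{4}$$

Call $\eta$ *admissible* if $\Gamma(\eta)<\infty$. On the admissible values, $\Gamma$ is continuous, increasing and unbounded.

For admissible $\eta$, put $\sigma=\sqrt{\eta/(1+\eta)}$. Let $\alpha=1-\sigma$ in Case A and $\alpha=1/2$ in Case B, so that $\alpha\ge1/2$ whenever $N_{\rm T}\ge2$. Define $\lambda$ and $m$ by

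$$\lambda=\frac{1-\alpha}{\sigma^2}-1>0,\qquad \frac1m=\frac1\alpha+\frac1\lambda=1+\Gamma(\eta).\tag{5}$$

The last equality holds because both sides equal $(1+\sigma)/(1-\sigma)$ in Case A and $2/(1-\eta)$ in Case B.

Rotating the phase of $\mathbf v_l$ changes no power form. As in [14], we therefore work in the convex cone

$$\mathcal C=\{\mathbf v:\ \mathbf h_{ll}^\dagger\mathbf v_l\text{ is real and positive for all }l\}.$$

Restricting to $\mathcal C$ does not change the supremum of $W$ under positive upper bounds on power forms. Indeed, after rotation, a feasible point can be mixed with an arbitrarily small fraction of a feasible point of $\mathcal C$.

Our change of variables is the smooth bijection of $\mathcal C$ given by

$$\mathbf v_l=X_l^{\frac1{2\alpha}-1}\mathbf z_l,\qquad X_l=\mathbf h_{ll}^\dagger\mathbf z_l.\tag{6}$$

**Lemma 1:** As functions of $\mathbf z$, $S_l^\alpha=X_l$ is linear, and $Q^\alpha$ is convex and positively homogeneous of degree one for every power form $Q$. Along every line in $\mathbf z$,

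$$Q''\ge0,\qquad QQ''\ge(1-\alpha)(Q')^2.\tag{7}$$

**Lemma 2:** Let $S,N$ be positive smooth functions of a real variable, with $S^\alpha$ affine. Then $((S/N)^m)''\le0$ at every point where

$$\sigma^2NN''\ge(1-\alpha)(N')^2.\tag{8}$$

An INR bound turns (7) into (8), which gives the first main result.

**Theorem 1:** Let $\eta$ be admissible. The set $\{\mathbf z\in\mathcal C:I_l\le\eta\text{ for all }l\}$ is convex, and each $\gamma_l^m$ is concave on it. For $g\ge\Gamma(\eta)$, the set $\mathcal F\cap\mathcal W(g,\eta)\cap\mathcal C$ is convex in $\mathbf z$, each $r_l$ is concave on it, and $\mathcal R_g(\mathcal F\cap\mathcal W(g,\eta))$ is convex.

Appendix A proves the two lemmas and the theorem.

We next bound the rate below the threshold. Write $r_l=\varphi(\gamma_l^m)$ with $\varphi(t)=\log(1+t^{1/m})$. The sign of $\varphi''(t)$ is that of $\Gamma-t^{1/m}$. Thus $\varphi$ is convex up to $\Gamma^m$ and concave afterwards. Let $\hat\Gamma=\hat\Gamma(\eta)$ be the unique positive solution of

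$$(1+1/\hat\Gamma)\log(1+\hat\Gamma)=1+\Gamma(\eta).\tag{9}$$

Then $\hat\Gamma>\Gamma$, and the tangent to $\varphi$ at $\hat\Gamma^m$ passes through the origin.

Obtain $\psi_-$ from $\varphi$ by replacing it on $[0,\Gamma^m]$ with its tangent at $\Gamma^m$. Obtain $\psi_+$ in the same way using $\hat\Gamma$. Both functions are increasing, concave and continuously differentiable, and $\psi_-\le\varphi\le\psi_+$. By Theorem 1, the functions $\Psi_\pm=\sum_lw_l\psi_\pm(\gamma_l^m)$ are concave in $\mathbf z$ where all $I_l\le\eta$, and

$$\Psi_-\le W\le\Psi_+.\tag{10}$$

Values and gradients of $\Psi_-$ and $W$ agree where all $\gamma_l\ge\Gamma$. Those of $\Psi_+$ and $W$ agree where all $\gamma_l\ge\hat\Gamma$.

## IV. Virtual Dual SIMO Network

### A. Convexity without Quasi-Invertibility

The dual of (3) has reversed links, noise covariance $\mathbf A_{\theta l}$ at receiver $l$, and powers $\mathbf p'\ge\mathbf 0$ with $\mathbf 1^\top\mathbf p'\le1$. With receive beamformer $\mathbf u_l$, its SINR is

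$$\frac{p_l'|\mathbf h_{ll}^\dagger\mathbf u_l|^2}{\mathbf u_l^\dagger\boldsymbol\Sigma_l\mathbf u_l},\qquad \boldsymbol\Sigma_l=\mathbf A_{\theta l}+\sum_{i\ne l}p_i'\mathbf h_{il}\mathbf h_{il}^\dagger.$$

The next lemma is the classical uplink-downlink duality [15], [16]. Appendix B recalls its proof.

**Lemma 3:** If all $\mathbf A_{\theta l}\succ0$, the network (3) and its dual can meet the same positive SINR targets. Hence they have the same rate region above any $g>0$ and the same optimal weighted sum rate.

Convexity of this common region is where [1, Theorem 2] needs quasi-invertibility. We use only a bound $\zeta>0$ on the peak INR that the single constraint allows:

$$\zeta\ge\max_{l\ne i}\mathbf h_{li}^\dagger\mathbf A_{\theta i}^{-1}\mathbf h_{li},\qquad \eta_\zeta:=\frac{\zeta^2}{4(1+\zeta)}.\tag{11}$$

Theorem 1 would give the threshold $\Gamma(\zeta)$. The exact threshold is the smaller number

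$$\Gamma(\eta_\zeta)=\begin{cases}\zeta,&N_{\rm T}=1\text{ or }\zeta\le2,\\ (2+\zeta)^2/(4+4\zeta-\zeta^2),&N_{\rm T}\ge2,\ 2<\zeta<2+2\sqrt2,\\ \infty,&\text{otherwise.}\end{cases}$$

**Theorem 2:** Fix $N_{\rm T}$ and finite $g,\zeta>0$.

(a) If $g\ge\Gamma(\eta_\zeta)$, then $\mathcal R_g(\{Q_\theta\le1\})$ is convex for every network satisfying $\mathbf A_{\theta l}\succ0$ for all $l$ and (11). The same holds for the dual SIMO region.

(b) If $g<\Gamma(\eta_\zeta)$, this region is nonconvex for some network with a total power constraint that satisfies (11).

See Appendices C and D. For fixed beamformers, part (a) says that the constraint $\rho(\mathbf B_\theta\operatorname{diag}(e^{\mathbf r}-\mathbf 1))\le1$ defines a convex set on $\mathbf r\ge\log(1+\zeta)\mathbf 1$, whether or not $\mathbf B_\theta$ is quasi-invertible.

### B. Optimal Transmit Beamforming and Tight Relaxation

**Definition 2:** A *dual triple* $(\mathbf v,\boldsymbol\theta,\mathbf p')$ has $\mathbf v\in\mathcal F\cap\mathcal C$, $Q_\theta(\mathbf v)=1$ and $\mathbf p'>\mathbf 0$, and for some $\mu>0$ satisfies

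$$\boldsymbol\Sigma_l\mathbf v_l=\frac{p_l'}{\gamma_l}\mathbf h_{ll}\mathbf h_{ll}^\dagger\mathbf v_l,\qquad \frac{w_l\gamma_l}{1+\gamma_l}=\mu p_l'(1+I_l),\qquad l=1,\dots,L.\tag{12}$$

The first equation makes $\mathbf v_l$ a linear minimum mean square error (LMMSE) receiver of the dual network, with SINR $\gamma_l$. The second is the Schur product condition [1, (25)] for active users.

**Lemma 4:** Every optimal solution of (2) in $\mathcal C$ belongs to a dual triple. Every dual triple satisfies $\nabla W=\mu\nabla Q_\theta$ and $\mathbf 1^\top\mathbf p'=1$.

Above the thresholds, these necessary conditions become sufficient.

**Theorem 3:** Let $(\mathbf v,\boldsymbol\theta,\mathbf p')$ be a dual triple and let $\eta$ be admissible.

(a) If $\mathbf v\in\mathcal W(\Gamma(\eta),\eta)$, then $\mathbf v$ maximizes $W$ over $\{Q_\theta\le1\}\cap\mathcal W(\Gamma(\eta),\eta)$.

(b) If $\mathbf v\in\mathcal W(\hat\Gamma(\eta),\eta)$, then $\mathbf v$ maximizes $W$ over $\{Q_\theta\le1\}\cap\mathcal W(0,\eta)$. In particular, it solves (2) if the constraints of (2) imply all $I_l\le\eta$.

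(c) Suppose that all $\mathbf A_{\theta l}\succ0$, that (11) holds with $\eta_\zeta$ admissible, and that all $\gamma_l\ge\hat\Gamma(\eta_\zeta)$. Then $\mathbf v$ solves both (2) and (3), $\mathbf p'$ solves the dual SIMO problem, and the three optimal values are equal.

Both results are proved in Appendix E. By Lemma 4 and part (a), if (2) has an optimum in $\mathcal W(\Gamma(\eta),\eta)$, the relaxation restricted to that window is tight for some $\boldsymbol\theta$. Parts (b) and (c) place no SINR restriction on competing designs.

## V. Joint Beamforming and Power Control: Algorithm and Complexity

### A. Polynomial Time above the Threshold

**Algorithm 1 (Joint Design by One Convex Program):**

1. Compute $\alpha$ and $m$ from $\eta$.
2. Maximize $\Psi_-$ over $\mathcal Z=\{\mathbf z\in\mathcal C:\ Q_k\le1,\ I_l\le\eta\text{ for all }k,l\}$ to the required accuracy.
3. Return the beamformers (6).

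**Theorem 4:** Fix an admissible rational $\eta$. Given rational data and $\epsilon\in(0,1)$, Algorithm 1 can be run in time polynomial in the input length and $\log(1/\epsilon)$. It returns $\mathbf v\in\mathcal F$ with

$$W(\mathbf v)\ge W(\tilde{\mathbf v})-\epsilon\quad\text{for all }\tilde{\mathbf v}\in\mathcal F\cap\mathcal W(\Gamma(\eta),\eta).$$

It therefore solves (2) to accuracy $\epsilon$ whenever some optimal solution lies in this window.

The last condition can be guaranteed from the channels and weights alone.

**Corollary 1:** Let the constraints of (2) be $\|\mathbf v_l\|^2\le1$, and let $\eta$ be as in Theorem 4. Suppose that for all $l$,

$$\sum_{i\ne l}\|\mathbf h_{li}\|^2\le\eta,\qquad 1+\frac{\|\mathbf h_{ll}\|^2}{1+\eta}\ge(1+\Gamma(\eta))\prod_{i\ne l}\big(1+\|\mathbf h_{il}\|^2\big)^{w_i/w_l}.\tag{13}$$

Then every optimal solution lies in $\mathcal W(\Gamma(\eta),\eta)$, so Algorithm 1 solves (2) to accuracy $\epsilon$.

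See Appendix F. For example, take equal weights, and let the cross gains sum to at most $1/2$ at each receiver and each transmitter. Then (13) holds when all $\|\mathbf h_{ll}\|^2\ge8.4$, for any numbers of users and antennas.

### B. Hardness below the Threshold

**Theorem 5:** Fix $N_{\rm T}$, $\eta>0$ and $0<g<\Gamma(\eta)$. Consider the rational instances of (2) with diagonal $\mathbf A_{kl}$ in which the constraints imply all $I_l\le\eta$ and every optimal solution lies in $\mathcal W(g,\eta)$.

(a) For some such instance, $\mathcal R_g(\mathcal F\cap\mathcal W(g,\eta))$ is nonconvex.

(b) For some such instance, the supremum of $W$ over $\{Q_\theta\le1\}\cap\mathcal W(g,\eta)$ exceeds the optimum of (2) by at least a fixed positive amount for every $\boldsymbol\theta$.

(c) There is $\delta>0$, depending only on $N_{\rm T},g,\eta$, such that approximating the optimal value of such instances within a factor $1-\delta$ is NP-hard.

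Appendix G gives the construction. Thus $\Gamma(\eta)$ cannot be lowered in Theorem 1 or Theorem 3(a), nor in Theorem 4 unless P = NP. We do not claim that $\hat\Gamma$ is best possible.

**Remark 1:** With fixed beamformers, every INR bound is compensated by a finite SINR, about $4\eta$ for large $\eta$. With two or more antennas, no finite SINR suffices in the worst case once interference may reach the noise level.

## VI. Numerical Examples

**Example 1 (Quasi-invertibility fails for every $\boldsymbol\theta$):** Take $N_{\rm T}=1$ and an even number $L\ge256$ of users on a ring, each with power at most one. Direct gains are $16$, and each receiver hears only its predecessor, with gain $1/4$. Then $\mathbf B_\theta=\mathbf J/64+\mathbf 1\boldsymbol\theta^\top/16$, where $\mathbf J$ is the cyclic shift. With $\mathbf E=(\mathbf I+\mathbf J/64)^{-1}$, the Sherman-Morrison formula gives

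$$(\mathbf I+\mathbf B_\theta)^{-1}\mathbf B_\theta=\mathbf I-\mathbf E+\tfrac{4}{69}\mathbf 1\boldsymbol\theta^\top\mathbf E.$$

Since $E_{j+2,j}>64^{-2}$ and $\boldsymbol\theta^\top\mathbf E\mathbf 1=64/65$, the entries at the cyclic positions $(j+2,j)$ sum to less than $-L/4096+1/16\le0$. So no $\boldsymbol\theta$ meets the hypothesis of [1].

The conditions of [12], which imply a convex SINR region, also fail. With only two neighbors active, the region lies under the strictly convex curve $\gamma_{j+1}=16/(1+\gamma_j/64)$.

In contrast, $\Gamma(1/4)=(1+\sqrt5)/2$, and (13) holds whenever $w_{j+1}\le7w_j$ for all $j$. Algorithm 1 solves all these instances. They are not trivial, since full power is suboptimal as soon as some $w_{j+1}>5w_j$.

**Example 2 (Quasi-invertibility does not certify the joint design):** Take four users with two antennas each, equal weights and total power one. All direct channels are $\sqrt{2C}(1,1)^\top$. The cross channels into receivers 1 and 2 are $(0,8)^\top$, and those into receivers 3 and 4 are $(8,0)^\top$.

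Use powers $1/4$ in both networks and the corresponding LMMSE directions. The symmetries of the network act transitively on the users, so all row and column sums of the effective gain matrix agree. The primal and dual SINRs are therefore all equal, and we have a dual triple. Its matrix is $\mathbf B_\theta=\mathbf B_0/C$ for a fixed positive $\mathbf B_0$. This matrix is quasi-invertible for large $C$, because $(\mathbf I+\mathbf B_\theta)^{-1}\mathbf B_\theta=\mathbf B_0/C+O(C^{-2})$.

At full power, $\sum_lS_l\le4C$ and $\sum_lI_l\ge64$, so the common SINR is at most $C/17$. The choice $\mathbf v_l=(1/2,0)^\top$ gives two SINRs $C/2$ and two SINRs $C/98$. It is strictly better, since

$$(1+C/2)(1+C/98)\ge(1+C/14)^2.$$

## VII. Conclusions

Given an INR bound $\eta$, the number $\Gamma(\eta)$ is the exact worst-case SINR threshold for convexity, for tightness of the relaxation within the window, and, unless P = NP, for polynomial-time solvability when an optimum lies in the window. It does not depend on the channels or the number of users. Optimizing the beamformers leaves the threshold unchanged up to INR $1/3$ and makes it infinite from INR one onward.

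## Appendix

### A. Proofs of Lemma 1, Lemma 2 and Theorem 1

*Lemma 1:* Equation (6) gives $S_l=X_l^{1/\alpha}$ and

$$(\mathbf v_l^\dagger\mathbf A_l\mathbf v_l)^\alpha=X_l\,\big\|\mathbf A_l^{1/2}\mathbf z_l/X_l\big\|^{2\alpha}.$$

If $2\alpha\ge1$, this is the perspective of a convex function and is convex. If $N_{\rm T}=1$, then $\mathbf z_l/X_l$ is constant and the expression is linear. The function $Q^\alpha$ is the $\ell^{1/\alpha}$ norm of these nonnegative, convex, homogeneous functions, so it is convex and homogeneous.

The function $Q$ is smooth on $\mathcal C$. Where $Q>0$, the inequality $(Q^\alpha)''\ge0$ gives (7). A zero of $Q$ is a minimum, so there $Q'=0$ and $Q''\ge0$. ∎

*Lemma 2:* Put $x=S'/S$ and $y=N'/N$. Then $(\log S)''=-\alpha x^2$, and (8) gives $(\log N)''\ge\lambda y^2$. Hence

$$\frac{((S/N)^m)''}{m(S/N)^m}\le m(x-y)^2-\alpha x^2-\lambda y^2\le0.$$

The last step is the Cauchy-Schwarz inequality with $1/m=1/\alpha+1/\lambda$. ∎

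*Theorem 1:* Sublevel sets of power forms are convex in $\mathbf z$ by Lemma 1. With $N=1+I_l$, the bound $I_l\le\eta$ reads $I_l\le\sigma^2N$. Therefore

$$\sigma^2NN''\ge I_lI_l''\ge(1-\alpha)(N')^2,$$

and $\gamma_l^m$ is concave by Lemma 2. Its superlevel sets are convex. Since $\varphi$ is increasing and concave on $[\Gamma^m,\infty)$, the rate $r_l=\varphi(\gamma_l^m)$ is concave on the stated set. Convexity of the rate region follows. ∎

### B. Proof of Lemma 3

Fix directions with $\mathbf u_l^\dagger\mathbf A_{\theta l}\mathbf u_l=1$ and gains $G_{li}=|\mathbf h_{li}^\dagger\mathbf u_i|^2$, with $G_{ll}>0$. For targets $\gamma_l>0$, let $\mathbf D=\operatorname{diag}(\gamma_l/G_{ll})$.

The MISO network meets the targets exactly when some $\mathbf p>\mathbf 0$ satisfies $\mathbf p\ge\mathbf D(\mathbf F\mathbf p+\mathbf 1)$ and $\mathbf 1^\top\mathbf p\le1$. By the Perron-Frobenius theorem, this is equivalent to $\rho(\mathbf D(\mathbf F+\mathbf 1\mathbf 1^\top))\le1$. The SIMO condition has $\mathbf F^\top$ in place of $\mathbf F$, which leaves the spectral radius unchanged. Take the union over directions. Equality of the optimal values follows by continuity. ∎

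### C. Proof of Theorem 2(a)

Use the parameters of $\eta_\zeta$, for which $\sigma=\zeta/(2+\zeta)$. Write $P=Q_\theta$ and $H_l=(S_l/(P+I_l))^m$. The function $H_l$ is homogeneous of degree zero in $\mathbf z$ and equals $\gamma_l^m$ on $\{P=1\}$. Scaling a point up to $P=1$ lowers no SINR.

*Step 1: The Hessian of $H_l$ is nonpositive in every direction with $P'=0$.* By (11), both $P_1=I_l/\zeta$ and $P_2=P-P_1$ are power forms. Put $N=P+I_l=(1+\zeta)P_1+P_2$. Since $P_2'=-P_1'$, we have $N'=\zeta P_1'$. The Cauchy-Schwarz inequality and (7) give

$$NN''\ge\Big((1+\zeta)\sqrt{P_1P_1''}+\sqrt{P_2P_2''}\Big)^2\ge(1-\alpha)(2+\zeta)^2(P_1')^2.$$

This is (8), so Lemma 2 applies. For $\alpha=1/2$, this estimate is a form of Wielandt's inequality [17].

*Step 2: Any $\mathbf z^0,\mathbf z^1\in\mathcal C$ on $\{P=1\}$ are joined within this set by a path along which every $\gamma_l^m$ is concave.* Let

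$$\mathbf y(u)=(1-u)\mathbf z^0+u\mathbf z^1,\qquad c(u)=P(\mathbf y(u))^\alpha,\qquad \mathbf z=\mathbf y/c.$$

Reparametrize by $d\tau/du=c^{-2}$, and let dots denote derivatives in $\tau$. Then $\dot{\mathbf z}=c\mathbf y'-c'\mathbf y$ and $\ddot{\mathbf z}=-c^3c''\mathbf z$. Homogeneity gives $\nabla H_l\cdot\ddot{\mathbf z}=0$. So the second derivative of $H_l$ along the path is its Hessian in the direction $\dot{\mathbf z}$. As $P=1$ on the path, Step 1 shows that it is nonpositive.

If both endpoints have all SINRs at least $g\ge\Gamma(\eta_\zeta)$, so does the whole path, and each $r_l$ is concave in $\tau$. The region is therefore convex. Lemma 3 transfers this to the dual network. ∎

### D. Proof of Theorem 2(b)

We first record two identities that are also used in Appendix G. Let $\eta_0$ be admissible, with parameters $\sigma,\alpha,\lambda,m$, and let $0<g_0<\Gamma(\eta_0)$. Put

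$$s=\frac{g_0}{1+g_0}<1-m,\qquad \beta=\frac{\lambda\sigma}{\alpha}.$$

In Case A, $\beta=1$. In Case B, $\beta=(1-2\sigma^2)/\sigma\in(0,1)$. Since $\beta=1$ or $\alpha=1/2$, and since $\alpha\beta=\lambda\sigma$,

$$\frac{1+\beta^2}{2}-\sigma^2=\alpha\beta^2+\lambda\sigma^2=m(\beta+\sigma)^2.$$

Consequently,

$$\Delta:=(1-s)(\beta+\sigma)^2-\frac{1+\beta^2}{2}+\sigma^2>0.\tag{14}$$

Also, along any curve, $r=\log(1+\gamma)$ satisfies

$$r''=s\big[(1-s)((\log\gamma)')^2+(\log\gamma)''\big]\quad\text{where }\gamma=g_0.\tag{15}$$

Now choose $\zeta_0\le\zeta$ and $g_0$ with $g<g_0<\Gamma(\eta_{\zeta_0})<\infty$. Take $\eta_0=\eta_{\zeta_0}$, $C=g_0(1+\zeta_0/2)$ and $c_\pm=\sqrt{(1\pm\beta)/2}$.

The network has two groups of $n$ users, two antennas per transmitter, and total power one. A user in the first group has direct channel $\sqrt{2nC}(c_+,c_-)^\top$. Its receiver hears antenna 2 of every other transmitter with power gain $\zeta_0$. The second group is defined by exchanging the antennas. Any further antennas have zero channels. If $N_{\rm T}=1$, then $c_-=0$, and we delete the antenna of each transmitter that has zero direct gain.

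For small $|t|$, use

$$\mathbf v_l=(2n)^{-1/2}\operatorname{diag}(\sqrt{1+t},\sqrt{1-t})\,\mathbf h_{ll}/\|\mathbf h_{ll}\|.$$

The total powers on the two antennas are $(1\pm t)/2$. The two groups therefore have SINRs at least $\gamma(t)$ and $\gamma(-t)$, where

$$\gamma(t)=g_0\frac{\big(c_+^2\sqrt{1+t}+c_-^2\sqrt{1-t}\big)^2}{1-\sigma t}.$$

At $t=0$, we have $(\log\gamma)'=\beta+\sigma$ and $(\log\gamma)''=\sigma^2-(1+\beta^2)/2$. Thus $r''(0)=s\Delta>0$. Fix $t$, independent of $n$, with $\gamma(\pm t)>g$ and $r(t)+r(-t)>2r(0)$. If the region were convex, averaging the rate vectors for $t$ and $-t$ would give every user an SINR of at least some $g_1>g_0$ independent of $n$.

On the other hand, any design of total power $P\le1$ has $\sum_lS_l\le2nCP$ and $\sum_lI_l\ge\zeta_0(n-1)P$. Summing $S_l\ge g_1(1+I_l)$ yields

$$g_1\le\frac{C}{1+\zeta_0(n-1)/(2n)}.$$

The right side tends to $g_0$, a contradiction for large $n$. ∎

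### E. Proofs of Lemma 4 and Theorem 3

*Lemma 4:* With $\pi_l=w_l\gamma_l/((1+\gamma_l)(1+I_l))$, differentiation gives

$$\frac{\partial W}{\partial\bar{\mathbf v}_l}=\frac{\pi_l}{\gamma_l}\mathbf h_{ll}\mathbf h_{ll}^\dagger\mathbf v_l-\sum_{i\ne l}\pi_i\mathbf h_{il}\mathbf h_{il}^\dagger\mathbf v_l,\qquad \sum_l\mathbf v_l^\dagger\frac{\partial W}{\partial\bar{\mathbf v}_l}=\sum_l\pi_l.$$

Thus (12) says exactly that $\boldsymbol\pi=\mu\mathbf p'$ and $\nabla W=\mu\nabla Q_\theta$. The second identity then gives $\mathbf 1^\top\mathbf p'=Q_\theta(\mathbf v)=1$.

The constraints of (2) are convex in $\mathbf v$ and strictly feasible. At an optimum, there are therefore multipliers $\mu_k\ge0$, supported on tight constraints, with $\nabla W=\sum_k\mu_k\nabla Q_k$. The second identity gives $\mu:=\sum_k\mu_k=\sum_l\pi_l>0$. Take $\theta_k=\mu_k/\mu$ and $\mathbf p'=\boldsymbol\pi/\mu$. ∎

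*Theorem 3:* It suffices to consider competitors in $\mathcal C$.

For (a), the function $\Psi_--\mu Q_\theta$ is concave in $\mathbf z$ where all $I_l\le\eta$. Its gradient vanishes at the given point, which is therefore a maximizer. For a competitor $\tilde{\mathbf v}$,

$$W(\tilde{\mathbf v})=\Psi_-(\tilde{\mathbf v})\le\Psi_-(\mathbf v)+\mu(Q_\theta(\tilde{\mathbf v})-1)\le W(\mathbf v).$$

For (b), use $\Psi_+$ and (10) in the same argument.

For (c), scale the competitor to $Q_\theta=1$ and join $\mathbf v$ to it by the path of Appendix C. Along this path, $\Psi_+$ with the parameters of $\eta_\zeta$ is concave. Its initial derivative is $\mu\dot Q_\theta=0$. Hence

$$W(\tilde{\mathbf v})\le\Psi_+(\tilde{\mathbf v})\le\Psi_+(\mathbf v)=W(\mathbf v).$$

So $\mathbf v$ solves (3). Being feasible, it also solves (2). The powers $\mathbf p'$ attain the same SINRs in the dual network, and are optimal there by Lemma 3. ∎

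### F. Proofs of Theorem 4 and Corollary 1

*Theorem 4:* By (10), and since $\Psi_-=W$ on the window, it suffices to maximize $\Psi_-$ on $\mathcal Z$ approximately. We use the following result [18, Sec. 4.3]. A linear function can be weakly optimized over a convex body in oracle-polynomial time, given a weak membership oracle, an inscribed ball and an enclosing radius.

Add the constraints $I_l/\eta\le1$ to the list $Q_k\le1$. Use as coordinates $X_l$ and the components of $\mathbf z_l$ in a rational basis of $\mathbf h_{ll}^\perp$. All bounds and radii below have polynomial bit length, since $\alpha$ is fixed.

Feasible $\mathbf v$ are bounded, and $\|\mathbf z_l\|\le\|\mathbf h_{ll}\|^{2\alpha-1}\|\mathbf v_l\|^{2\alpha}$. This bounds $\mathcal Z$ and gives a bound $|\Psi_-|\le M$ on it. By homogeneity, a small multiple $\mathbf z^\circ$ of $(\mathbf h_{ll}/\|\mathbf h_{ll}\|^2)_l$ is the center of a ball in $\mathcal Z$. Thus the closure $\mathcal K$ of

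$$\{(\mathbf z,y):\ \mathbf z\in\mathcal Z,\ -M-2\le y\le\Psi_-(\mathbf z)\}$$

is a convex body with a known inscribed ball around $(\mathbf z^\circ,-M-1)$.

A rational query with some $X_l\le0$ is not interior to $\mathcal K$. At any other query, the defining functions can be evaluated to any requested number of bits in polynomial time. Either this verifies membership, or some inequality is violated or nearly tight. In the latter case, a slight upscaling of $\mathbf z$ or change of $y$ gives a point outside $\mathcal K$. This is a weak membership oracle.

Weakly maximize $y$. Moving the output slightly toward the center places it in the interior of $\mathcal K$. Apply (6), shrink $\mathbf v$ slightly, and round. The functions $W$ and $Q_k$ have Lipschitz constants of polynomial bit length on a ball containing $\mathcal F$. Polynomially many bits therefore preserve feasibility and keep the total loss below $\epsilon$. ∎

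*Corollary 1:* The first condition in (13) gives $I_l\le\eta$ on $\mathcal F$. At an optimum, replace $\mathbf v_l$ by $\mathbf h_{ll}/\|\mathbf h_{ll}\|$. User $l$ then has rate at least $\log(1+\|\mathbf h_{ll}\|^2/(1+\eta))$, while user $i$ loses at most $\log(1+\|\mathbf h_{il}\|^2)$. Since $W$ cannot increase, the second condition forces the original rate to satisfy $r_l\ge\log(1+\Gamma(\eta))$. ∎

### G. Proof of Theorem 5

We build a chain of users whose weighted sum rate increases in every variable power but is strictly convex along a segment. Power constraints then make the ends of the segment act as truth values.

*Step 1: Parameters.* Choose an admissible $\eta_0<\eta$ and $g_0$ with $g<g_0<\Gamma(\eta_0)$. Use the notation of (14), and set $b=\beta^2$ and $\chi=\sigma^2(2-s)$.

At $s=1-m$, Case A gives $\chi=\sigma s$, and Case B gives $\chi=\eta_0(3-\eta_0)/(2+2\eta_0)<1/2<s$. Taking $g_0$ close to $\Gamma(\eta_0)$ therefore ensures

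$$\chi<s,\qquad\text{and}\qquad b=1\ \text{ or }\ \chi<1/2.\tag{16}$$

By density, we may take $\sqrt{\eta_0}$, $\sqrt{1+\eta_0}$ and $\sqrt{g_0}$ rational.

*Step 2: The chain.* There are users $1,\dots,n+1$ with weights $\omega^j$. User 1 has direct channel $\sqrt{g_0}(b,1-b)^\top$ and no interference. User $j\ge2$ has direct channel $\sqrt{g_0(1+\eta_0)}(b,1-b)^\top$. Its only interference comes from antenna 1 of user $j-1$, with power gain $\eta_0$. If $N_{\rm T}=1$, then $b=1$ and antenna 2 is omitted. Further antennas have zero channels.

Let $p_j$ be the power of antenna 1 of user $j$. Limit $p_{n+1}$, and the power of every antenna other than the first ones, to one. For given $p_1,\dots,p_n$, it is optimal to use the other useful antennas at full power with aligned phases. The weighted sum rate is then

$$f(\mathbf p)=\sum_{j=1}^{n+1}\omega^jR(p_j,p_{j-1}),\qquad R(p,q)=\log\Big(1+\frac{g_0a(p)^2}{\nu(q)}\Big),$$

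where $p_0=p_{n+1}=1$, $a(p)=1-b+b\sqrt p$ and $\nu(q)=1-\sigma^2+\sigma^2q$.

*Step 3: Positive curvature.* First take $\omega=b/\sigma^2$ and $d_j=(-\sigma/\beta)^j$ for $1\le j\le n$, with $d_0=d_{n+1}=0$. By (15), the $j$th term of $f(\mathbf 1+t\mathbf d)$ has second derivative

$$\omega^js\Big[(1-s)(bd_j-\sigma^2d_{j-1})^2-\tfrac12b(1+b)d_j^2+\sigma^4d_{j-1}^2\Big]$$

at $t=0$. This equals $sb\Delta>0$ for $2\le j\le n$. The terms $j=1$ and $j=n+1$ do not depend on $n$. Fix $n$ so large that the sum is positive. Keeping $\mathbf d$, lower $\omega$ slightly to a rational number below $b/\sigma^2$, so that the sum stays positive.

*Step 4: Monotonicity.* Define

$$H(q,p,q')=\frac{-\partial_2R(q',p)}{\partial_1R(p,q)}.$$

Here

$$\partial_1R(p,q)=\frac{g_0b\,a(p)}{\sqrt p\,(\nu(q)+g_0a(p)^2)},\qquad -\partial_2R(q',p)=\frac{\sigma^2g_0a(q')^2}{\nu(p)(\nu(p)+g_0a(q')^2)}.$$

So $H$ extends continuously to $[0,\infty)^3$ and increases in $q$ and $q'$.

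For $p=\xi^2\in(0,1]$, write $a=a(p)$ and $\nu=\nu(p)$. We have $\nu(\nu+g_0)\ge(1+g_0)(1-\chi(1-\xi^2))$, which gives

$$H(1,p,1)\le\frac{\sigma^2}{b}\cdot\frac{\xi\,(1-s(1-a^2))}{a\,(1-\chi(1-\xi^2))}.$$

In the last fraction, the denominator minus the numerator is

$$(1-\xi)\Big[(1-b)\big(1-\chi(1+\xi)\big)+b\xi\big(s(1+a)-\chi(1+\xi)\big)\Big].$$

This is nonnegative by (16) and $a\ge\xi$. Hence $\omega H<1$ on $[0,1]^3$, and by compactness on $[0,1+\varepsilon]^3$ for some $\varepsilon>0$. Since

$$\partial_jf=\omega^j\,\partial_1R(p_j,p_{j-1})\,\big(1-\omega H(p_{j-1},p_j,p_{j+1})\big),$$

the function $f$ is strictly increasing in each coordinate on $[0,1+\varepsilon]^n$.

Scale $\mathbf d$ by a small positive rational factor so that three conditions hold:

- All $|d_j|<\min(\varepsilon,1)$.
- The function $t\mapsto f(\mathbf 1+t\mathbf d)$ is strictly convex on $[-1,1]$.
- Whenever $|p_j-1|\le|d_j|$ for all $j$, the design of Step 2 lies in $\mathcal W(g,\eta)$.

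Then $\Phi(t)=f(\mathbf 1+t\mathbf d)+f(\mathbf 1-t\mathbf d)$ is even and strictly convex. Its maximizers on $[-1,1]$ are exactly $\pm1$. All data chosen so far are rational constants.

*Step 5: Encoding a formula.* Feige [19] proved the following for some $\varepsilon_0>0$. Consider formulas in which every clause contains three distinct variables and every variable occurs in five clauses. It is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

For each of the $V$ variables $x$, take two chains, with no interference between chains. Put $\mathbf e=(\mathbf d,-\mathbf d)$. Label each of the $2n$ variable powers by $x$ if $e_j>0$ and by $\bar x$ otherwise. Define its *level* as $\tau_j=(p_j-1)/|e_j|$. Impose:

- $\tau_j\le1$ for every $j$;
- $\tau_i+\tau_j\le0$ whenever the labels are complementary;
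- $\tau_i+\tau_j+\tau_k\le1$ whenever the labels are the three literals of a clause.

These are $O(V)$ weighted power constraints with nonnegative coefficients and positive budgets. The first family implies all $I_l\le\eta$.

Given a feasible point, raise each level to the larger of $-1$ and the highest level with the same label. Every constraint still holds. One that involves a level $-1$ holds because all levels are at most one. Any other was already imposed on the indices attaining the highest levels. By Step 4, every optimal solution therefore has a common level in $[-1,1]$ for each literal. In particular, it lies in $\mathcal W(g,\eta)$.

At such a point, the chains of $x$ contribute at most $\Phi(\tau_x)$, with equality only if $\tau_{\bar x}=-\tau_x$. The contribution thus reaches $\Phi(1)$ only at $(\tau_x,\tau_{\bar x})=\pm(1,-1)$. Call $x$ *unsettled* if both levels are at most $1/3$. By compactness, an unsettled variable contributes at most $\Phi(1)-\delta_0$ for a constant $\delta_0>0$.

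*Proof of (c).* If the formula is satisfiable, give false literals level $1$ and true literals level $-1$. This is feasible and has value $V\Phi(1)$.

Conversely, take an optimal solution. Declare false each literal whose level exceeds $1/3$, and assign unsettled variables arbitrarily. This is consistent, since complementary levels sum to at most zero. By the clause constraints, every violated clause contains an unsettled variable. If at least $\varepsilon_0\cdot5V/3$ clauses are violated, at least $\varepsilon_0V/3$ variables are unsettled. The optimum is then at most $V(\Phi(1)-\varepsilon_0\delta_0/3)$, which is a constant relative gap.

*Proof of (a).* Take one variable and no clauses. There are exactly two optimal rate vectors, given by $\mathbf p=\mathbf 1\pm\mathbf e$. They differ in the rate of user 1 of either chain. Since the weights are positive, convexity would make their midpoint a third optimal rate vector.

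*Proof of (b).* Take two chains and replace the level constraints by $p_j\le1$. By Step 4, the optimum is $\Phi(0)$, attained only at $\mathbf p=\mathbf 1$. The two designs with $\mathbf p=\mathbf 1\pm\mathbf e$ lie in the window, and the average of their antenna powers is feasible. Each $Q_\theta$ is linear in the antenna powers, so at least one of the two designs satisfies $Q_\theta\le1$. Its value is $\Phi(1)>\Phi(0)$. ∎

## References

[1] I-W. Lai, L. Zheng, C.-H. Lee, and C. W. Tan, "Beamforming duality and algorithms for weighted sum rate maximization in cognitive radio networks," *IEEE J. Sel. Areas Commun.*, vol. 33, 2015.

[2] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.

[3] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms," *IEEE Trans. Signal Process.*, vol. 59, 2011.

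[4] L. Liu, R. Zhang, and K.-C. Chua, "Achieving global optimality for weighted sum-rate maximization in the K-user Gaussian interference channel with multiple antennas," arXiv:1202.2231, 2012.

[5] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[6] A. Khan, "The interference-conjugate transform: The tightest interference-linear surrogate for power control, scheduling and beamforming in wireless networks," arXiv:2610.37794, 2026.

[7] C. W. Sung, "Log-convexity property of the feasible SIR region in power-controlled cellular systems," *IEEE Commun. Lett.*, vol. 6, 2002.

[8] H. Boche, S. Naik, and T. Alpcan, "Characterization of convex and concave resource allocation problems in interference coupled wireless systems," *IEEE Trans. Signal Process.*, vol. 59, 2011.

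[9] M. A. Charafeddine, A. Sezgin, Z. Han, and A. Paulraj, "Achievable and crystallized rate regions of the interference channel with interference as noise," arXiv:1111.1048, 2011.

[10] C. W. Tan, M. Chiang, and R. Srikant, "Maximizing sum rate and minimizing MSE on multiuser downlink: Optimality, fast algorithms and equivalence via max-min SINR," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[11] L. Zheng and C. W. Tan, "Maximizing sum rates in cognitive radio networks: Convex relaxation and global optimization algorithms," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

[12] R. L. G. Cavalcante, T. Piotrowski, and S. Stanczak, "Cellular, cell-less, and everything in between: A unified framework for utility region analysis in wireless networks," arXiv:2507.23707, 2025.

[13] H. Kuroda and R. L. G. Cavalcante, "Sum-rate maximization via convex optimization using subgradient projections onto nonlinear spectral radius constraint sets," arXiv:2602.21592, 2026.

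[14] A. Wiesel, Y. C. Eldar, and S. Shamai, "Linear precoding via conic optimization for fixed MIMO receivers," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[15] F. Rashid-Farrokhi, K. J. R. Liu, and L. Tassiulas, "Transmit beamforming and power control for cellular wireless systems," *IEEE J. Sel. Areas Commun.*, vol. 16, 1998.

[16] L. Zhang, R. Zhang, Y.-C. Liang, Y. Xin, and H. V. Poor, "On Gaussian MIMO BC-MAC duality with multiple transmit covariance constraints," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[17] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013, Sec. 7.4.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998, Sec. 2.1.
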